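# One-bit Compressed Sensing: A Short Proof of Near-Optimal Vector Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopi, Netrapalli, Jain and Nori (2013) showed that every $k$-sparse unit vector in $\mathbb{R}^n$ can be efficiently recovered, up to error $\epsilon$, from the signs of $\widetilde{O}(\frac{k}{\epsilon}\log\frac nk)$ fixed linear measurements. We give a short, self-contained proof of this theorem for the same matrix and the same two-stage algorithm. The hard step is to show that random hyperplanes cut the sphere into small cells. Earlier proofs use a net with a perturbation estimate, or Vapnik–Chervonenkis double sampling. We need neither. By convexity, a wide cell has two distant vertices, and these two vertices are independent of all but a few of the hyperplanes. One union bound then finishes the step.

## 1. Introduction

Compressed sensing estimates a sparse vector from far fewer linear measurements than its dimension. In the one-bit model (Boufounos & Baraniuk, 2008), each measurement is reduced to its sign, so the data are

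$$b=\operatorname{sign}(Ax^*),\qquad A\in\mathbb{R}^{m\times n},$$

where $x^*$ is $k$-sparse. The length of $x^*$ is lost, which leaves two natural goals.

**Approximate vector recovery:** find the direction of $x^*$ up to error $\epsilon$.

**Support recovery:** find the positions of its nonzero entries.

A good scheme uses few measurements, decodes quickly, and is *universal*, meaning that one matrix serves all signals. Gopi et al. (2013) gave universal schemes for both goals. We take their approximate recovery result (their Theorem 7) to be their main theorem.

### 1.1. Approximate Recovery

**Existing work:** Gopi et al. compress $x^*$ to dimension $d=O(k\log\frac{en}{k})$ and then take $O(\frac d\epsilon\log\frac d\epsilon)$ Gaussian sign measurements. They decode by a linear program followed by the GraDeS algorithm, and obtain error $20\epsilon$. Their analysis imports two theorems: the small-cell theorem of Jacques et al. (2011), and the convergence theorem for GraDeS of Garg & Khandekar (2009). The first is responsible for both universality and the rate $1/\epsilon$.

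**Our results:** We prove the theorem without importing either result (Theorem 1). The simplification lies in the proof of the small-cell theorem (Lemma 1), which Table 1 compares with the earlier proofs. The analysis of GraDeS is a condensed form of a known argument. The proof gives error $13\epsilon$ from $O(\frac d\epsilon\log\frac1\epsilon)$ measurements, with explicit constants. This rate also follows from known results, so the contribution is the proof.

*Table 1.* Proofs that Gaussian hyperplanes in $\mathbb{R}^d$ leave only cells of diameter at most $\epsilon$. Each combines a separation probability with a union bound.

| Proof | Union bound over | Further ingredients | Hyperplanes |
|---|---|---|---|
| Jacques et al. (2011) | pairs of net points | covering numbers; probability of separating two whole balls | $O(\frac d\epsilon\log\frac d\epsilon)$ |
| Bilyk & Lacey (2015) | pairs of net points | covering numbers; transversality estimate; perturbation on the sphere | $O(\frac d\epsilon\log\frac1\epsilon)$ |
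| VC theory (Blumer et al., 1989) | sign patterns on a doubled sample | second sample; binomial tail bound; symmetrization; pattern count | $O(\frac d\epsilon\log\frac1\epsilon)$ |
| Lemma 1 | pairs of vertices | a convex function on a polytope is maximized at a vertex | $O(\frac d\epsilon\log\frac1\epsilon)$ |

### 1.2. Support Recovery

**Existing work:** For signals of arbitrary sign, Gopi et al. use expanders with $O(k^3\log n)$ measurements (their Theorem 5). Acharya et al. (2017) reduced this to $O(k^2\log n)$.

**Our results:** For completeness, Section 4 derives both statements from one classical counting argument. We claim no novelty for that section.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\angle(y,z)\in[0,\pi]$ is the angle between nonzero vectors, and logarithms are natural. The map $H_k$ keeps $k$ entries of largest magnitude and sets the others to zero, so $H_k(v)$ is a nearest $k$-sparse vector to $v$. A row vector $a$ *separates* $y$ and $z$ if $(ay)(az)<0$. Section 3 holds for any convention $\operatorname{sign}(0)\in\{-1,0,1\}$. Section 4 uses $\operatorname{sign}(0)=0$, as Gopi et al. do for support recovery.

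## 2. Related Work

The small-cell theorem is a special case of the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989). Ahsen & Vidyasagar (2017) develop this learning-theoretic view of one-bit sensing. Lybrand et al. (2021) refine the theorem using nets and singular value estimates.

Near-optimal recovery is also possible with a plain Gaussian matrix and binary iterative hard thresholding (Matsumoto & Mazumdar, 2022; Chen & Yuan, 2024). Those proofs establish a uniform approximate invertibility property by covering and concentration arguments, and they are much longer.

Our union bound uses an old principle: an object defined by a few sample points is independent of the rest of the sample. It underlies random sampling in computational geometry (Clarkson, 1987; Clarkson & Shor, 1989) and sample compression (Littlestone & Warmuth, 1986). The closest argument we know is Clarkson's, which applies the principle to the simplices of a triangulated arrangement. Such a simplex can depend on order $d^2$ hyperplanes. Our convexity step reduces the question to two vertices, which depend on at most $2d-2$, and this keeps the bound linear in $d$. We have not found this proof in the one-bit literature.

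Lemma 2 follows Garg & Khandekar (2009) and Blumensath (2009). We write it with the surrogate objective of Blumensath & Davies (2008). The overlap argument of Section 4 goes back to Kautz & Singleton (1964).

## 3. Approximate Vector Recovery

**Problem statement:** Choose one matrix $A$ and an efficient decoder that, for every $k$-sparse unit vector $x^*$, turns $\operatorname{sign}(Ax^*)$ into a vector whose direction is within $O(\epsilon)$ of $x^*$.

### 3.1. Background

**Definition 1.** The restricted isometry constant $\delta_s$ of a matrix $B$ is the least $\delta\ge0$ such that, for all $s$-sparse $h$,
$$(1-\delta)\|h\|^2\le\|Bh\|^2\le(1+\delta)\|h\|^2 .$$

The proof uses two textbook facts.

**Fact 1.** A standard Gaussian row separates fixed nonzero vectors $y,z$ with probability $\angle(y,z)/\pi$.

Indeed, its projection onto a plane containing $y$ and $z$ has a uniform direction, and the separating directions form two arcs of length $\angle(y,z)$ (see Goemans & Williamson, 1995). In dimension one the claim is trivial.

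**Fact 2.** A nonempty bounded polyhedron in $\mathbb{R}^d$ is the convex hull of its vertices, so a convex function on it is maximized at a vertex. At each vertex, at least $d$ of the defining constraints hold with equality.

### 3.2. Two-stage Approximate Recovery

**Construction of the measurement matrix:** Following Gopi et al., take $A=A_2A_1$. Here $A_1\in\mathbb{R}^{d\times n}$ is any matrix with $\delta_{2k}\le\frac16$; their name for $d$ is $m'$. The matrix $A_2\in\mathbb{R}^{m\times d}$ has independent $\mathcal N(0,1)$ entries and rows $a_1,\dots,a_m$. For a failure probability $\eta\in(0,1)$, we require

$$m\ \ge\ \frac{2\pi}{\epsilon}\Big(2d\log\frac{30}{\epsilon}+\log\frac1\eta\Big).\tag{1}$$

**Algorithm for approximate recovery:** The first stage estimates the direction of $A_1x^*$. The second stage undoes the compression.

> **Algorithm 1** Two-stage recovery (Algorithm 6 of Gopi et al.)
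>
> **input** $A_1$, $A_2$ and $b=\operatorname{sign}(A_2A_1x^*)$
>
> 1. *Stage 1:* Find any $\hat z\ne0$ with $b_i\,a_i\hat z\ge0$ for all $i$.
> 2. *Stage 2 (GraDeS):* Fix any $\gamma\in[1+\delta_{2k},\frac43]$ and any integer $T\ge7\log\frac1\epsilon$. Starting from $x_0=0$, iterate
> $$x_{t+1}=H_k\big(x_t+\gamma^{-1}A_1^{\top}(\hat z-A_1x_t)\big).$$
>
> **output** $\hat x=x_T$

Gopi et al. ask for strict inequalities in Stage 1, so every solution of their program is allowed here. To solve our version as a linear program, add the constraint $\sum_i b_i\,a_i\hat z=1$. Almost surely $A_2$ is injective, and then a positive multiple of $A_1x^*$ is feasible.

**Theorem 1.** *Let $0<\epsilon<\frac14$, and let $A_1,A_2$ be as above. With probability at least $1-\eta$ over $A_2$, the following holds for all $k$-sparse unit vectors $x^*$ simultaneously. Every output $\hat x$ of Algorithm 1 is nonzero and satisfies*
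$$\Big\|\frac{\hat x}{\|\hat x\|}-x^*\Big\|\le13\epsilon .$$

There is one lemma for each stage.

**Lemma 1** (small cells). *Let $0<\epsilon\le\frac\pi2$ and assume (1). With probability at least $1-\eta$, every pair of nonzero $y,z\in\mathbb{R}^d$ with $\angle(y,z)>\epsilon$ is separated by some row of $A_2$.*

**Lemma 2** (one step of GraDeS). *Suppose $\|A_1x-\hat z\|\le\nu$ for some $k$-sparse $x$. Then the residuals $r_t=\|A_1x_t-\hat z\|$ satisfy $r_{t+1}^2\le\frac34r_t^2+4\nu^2$.*

Appendix A proves both lemmas and the theorem.

### 3.3. Discussion

**Number of measurements:** Condition (1) is met by the choice $m=C\frac d\epsilon\log\frac d\epsilon$ of Gopi et al., with $\eta=(\epsilon/d)^d$ and an absolute constant $C$. Theorem 1 therefore contains their Theorem 7.

As in their paper, restricted isometry is a hypothesis on $A_1$, and a standard result supplies such matrices. There are absolute constants $C',c>0$ such that, for $d\ge C'k\log\frac{en}k$, a matrix with independent $\mathcal N(0,1/d)$ entries has $\delta_{2k}<\frac16$ with probability at least $1-2e^{-cd}$ (Baraniuk et al., 2008). This choice gives
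$$m=O\Big(\frac k\epsilon\,\log\frac{en}k\,\log\frac1\epsilon\Big).$$

**Running time:** The decoder solves one linear program with $d$ variables and $m+1$ constraints. It then performs $O(\log\frac1\epsilon)$ iterations, each costing $O(nd)$ operations.

## 4. Support Recovery

**Problem statement:** Choose one matrix $A$ such that $\operatorname{supp}(x^*)$ can be read from $b=\operatorname{sign}(Ax^*)$ for every $k$-sparse $x^*$.

**Theorem 2.** *Let $A\in\{0,1\}^{m\times n}$ have column supports $B_1,\dots,B_n$, each of size $w\ge1$, with $|B_j\cap B_l|<\frac w{2k}$ for $j\ne l$. Then for every $k$-sparse $x^*\in\mathbb{R}^n$,*
$$\operatorname{supp}(x^*)=\{j:\ |B_j\cap\operatorname{supp}(b)|>w/2\}.$$
*Such matrices exist with $m=O(k^2\log n)$ and $w=O(k\log n)$.*

The proof is in Appendix B.

**Discussion:** The displayed rule is Algorithm 3 of Gopi et al. In their expander, any two columns satisfy $|B_j\cup B_l|>2w(1-\frac1{16k})$, and hence $|B_j\cap B_l|<\frac w{8k}$. So Theorem 2 contains their Theorem 5.

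## Appendix A. Proofs for Approximate Recovery

### A.1. Proof of Lemma 1

By (1), $m\ge2d$. Almost surely any $d$ rows of $A_2$ are linearly independent, and we assume this. Each set of $d-1$ rows is then orthogonal to exactly two unit vectors, which we call *corners*. Label a corner by its set of rows and the sign of its first nonzero coordinate. There are $2\binom m{d-1}$ labels.

Call a pair of nonzero vectors *bad* if their angle exceeds $\epsilon$ and no row separates them.

**Step 1: if some pair is bad, then some pair of corners is bad.** Let $y,z$ be bad. Since no row separates them, there are signs $\sigma_i\in\{\pm1\}$ with $\sigma_ia_iy\ge0$ and $\sigma_ia_iz\ge0$ for all $i$. After positive rescaling, both vectors lie in
$$P=\Big\{u:\ \sigma_ia_iu\ge0\ \text{ for all } i,\quad \sum_i\sigma_ia_iu=1\Big\}.$$
On $P$ we have $\|A_2u\|_1=1$, and $A_2$ is injective. So $P$ is bounded and does not contain $0$. No row separates two points of $P$.

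The function
$$f(u,v)=\cos\epsilon\,\|u\|\,\|v\|-\langle u,v\rangle$$
is positive exactly when $\angle(u,v)>\epsilon$. It is convex in each variable separately, because $\cos\epsilon\ge0$. By Fact 2, we can replace first $y$ and then $z$ by a vertex of $P$ without decreasing $f$. The two vertices form a bad pair. Each is orthogonal to at least $d-1$ rows, so each is a positive multiple of a corner.

**Step 2: a bad pair of corners is unlikely.** Fix two labels and condition on the fewer than $2d$ rows that they name. This fixes both corners, and the other rows remain independent standard Gaussians. If the angle between the corners is at most $\epsilon$, the pair is not bad. Otherwise, by Fact 1, each remaining row separates them with probability at least $\epsilon/\pi$. Summing over unordered pairs of labels and using Step 1,
$$\Pr[\text{some pair is bad}]\ \le\ 2\binom m{d-1}^2\Big(1-\frac\epsilon\pi\Big)^{m-2d}.\tag{2}$$

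It remains to insert (1). Put $s=\frac{\epsilon m}{4\pi d}$. Since $es\le e^s$,
$$\binom m{d-1}\le\Big(\frac{em}d\Big)^d\le\Big(\frac{4\pi}\epsilon\Big)^de^{sd}.$$
Since $\epsilon\le\frac\pi2$, the last factor in (2) is at most $e^{d-\epsilon m/\pi}$. Using $2e(4\pi)^2<30^2$, we bound (2) by
$$2e^d\Big(\frac{4\pi}\epsilon\Big)^{2d}e^{-\epsilon m/(2\pi)}\le\Big(\frac{30}\epsilon\Big)^{2d}e^{-\epsilon m/(2\pi)}\le\eta.\qquad\blacksquare$$

### A.2. Proof of Lemma 2

Let $Q(h)=\gamma\|h\|^2-\|A_1h\|^2$. For $2k$-sparse $h$, the bounds on $\gamma$ and $\delta_{2k}$ give
$$0\le Q(h)\le\big(\tfrac43\cdot\tfrac65-1\big)\|A_1h\|^2=\tfrac35\|A_1h\|^2 .$$
Expanding the squares shows that
$$F(u):=\|A_1u-\hat z\|^2+Q(u-x_t)=\gamma\,\big\|u-x_t-\gamma^{-1}A_1^\top(\hat z-A_1x_t)\big\|^2+\text{const},$$
where the constant does not depend on $u$. Hence $x_{t+1}$ minimizes $F$ over $k$-sparse vectors. Since $\|A_1(x-x_t)\|\le r_t+\nu$,
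$$r_{t+1}^2\le F(x_{t+1})\le F(x)\le\nu^2+\tfrac35(r_t+\nu)^2\le\tfrac34r_t^2+4\nu^2 .$$
The last step uses $2r_t\nu\le\frac14r_t^2+4\nu^2$. $\blacksquare$

### A.3. Proof of Theorem 1

Assume the event of Lemma 1, which does not depend on $x^*$. By restricted isometry $A_1x^*\ne0$, so we can choose $\lambda>0$ with $\|\lambda A_1x^*\|=\|\hat z\|$. By Stage 1, no row separates $A_1x^*$ and $\hat z$, so their angle is at most $\epsilon$. A chord is no longer than its arc, and therefore
$$\|\lambda A_1x^*-\hat z\|\le\epsilon\|\hat z\| .$$

Apply Lemma 2 with $x=\lambda x^*$ and $\nu=\epsilon\|\hat z\|$, starting from $r_0=\|\hat z\|$. With $q=(3/4)^T\le\epsilon^2$, we get
$$r_T^2\le\big(q+16\epsilon^2(1-q)\big)\|\hat z\|^2 .$$
The factor in parentheses is less than $1$, so $\hat x\ne0$. It is also at most $17\epsilon^2$, so
$$\|A_1(\hat x-\lambda x^*)\|\le(\sqrt{17}+1)\,\epsilon\,\|\lambda A_1x^*\| .$$
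Applying restricted isometry to both sides gives
$$\|\hat x/\lambda-x^*\|\le(\sqrt{17}+1)\sqrt{7/5}\;\epsilon<6.5\,\epsilon .$$
Normalizing $\hat x/\lambda$ moves it by $\big|\,\|\hat x/\lambda\|-1\big|\le\|\hat x/\lambda-x^*\|$. This at most doubles the error. $\blacksquare$

## Appendix B. Proof of Theorem 2

Fix $j$. There are at most $k$ sets $B_l$ with $l\in\operatorname{supp}(x^*)\setminus\{j\}$, and together they cover fewer than $w/2$ elements of $B_j$. At every other $i\in B_j$ we have $(Ax^*)_i=x_j^*$. So more than half of the measurements in $B_j$ equal $\operatorname{sign}(x_j^*)$, which proves the rule.

For existence, let $n\ge2$, $h=\lceil2\log n\rceil$ and $w=2kh$. Take $w$ blocks of $15k$ rows, so that $m=30k^2h$. In each column, place a single $1$ in each block, uniformly and independently. Two given columns share at least $h=\frac w{2k}$ rows with probability at most
$$\binom wh(15k)^{-h}\le(2e/15)^h\le e^{-h}\le n^{-2}.$$
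Thus, with probability at least $\frac12$, no two columns do. $\blacksquare$
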